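\documentclass[twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}

\begin{document}

\title{Intrinsic Atypicality in Gaussian Models:\\
A Proof by Clipping and Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Atypicality flags data that an alternative model encodes more briefly
than the typical model. Sabeti and H{\o}st-Madsen showed that a
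$k$-parameter Gaussian alternative flags a typical Gaussian sequence of
length $l$ with probability at most $l^{-(k+2)/2+o(1)}$. Their proof
evaluates a Wishart integral and expands it with Stirling's formula. We
give a proof that needs only Taylor's theorem and Markov's inequality:
maximize the likelihood over a small cube, and round the result to the
nearest grid point. It applies to every Gaussian alternative, and
replaces $l^{o(1)}$ by a power of $\ln l$. We also correct the direction
of the inequality displayed in the original statement, and show that the
exponent is exact for continuous models through the typical one.
\end{abstract}

\section{Introduction}

Anyone who searches a large data set for unusual segments will find
some, even if the data is nothing but noise. How often does this happen?
One might fear that the answer depends on how hard we look, since a rich
model offers a continuum of explanations and each of them has a chance
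to fit by accident. The point of view in this paper is that only a short
list of these explanations matters. If any Gaussian model compresses the
data well, then so does one from the list.

The setting is atypicality, which was introduced for discrete data by
H{\o}st-Madsen, Sabeti and Walton \cite{HSW} and carried over to
real-valued data by Sabeti and H{\o}st-Madsen \cite{SH}, using minimum
description length (MDL). The main performance result of the latter
paper, \cite[Theorem 2]{SH}, bounds the probability that typical vector
Gaussian data is flagged. Its proof is a moment calculation of the kind
classical in multivariate analysis \cite{Muirhead}. It uses the explicit
maximum likelihood (ML) estimates, their independence, the Wishart
density, a multivariate gamma integral, Stirling's formula, and finally
a limit in the Chernoff parameter. Our proof uses none of these.

In statistical terms the theorem is a tail bound for the likelihood ratio
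statistic, and such bounds have a long history in exponential families
\cite{EfronTruax,Kallenberg,Kourouklis,Maillard}. Closest to our approach
is Kourouklis \cite{Kourouklis}, whose examples include the Gaussian with
unknown mean and covariance. He approximates convex sets by polytopes,
bounds the probability of each associated half-space, and counts the
half-spaces. We also end with a union of half-spaces, but ours are
indexed by the integer points of a cube, so there is no polytope to
construct and the count is immediate. Other routes need more input. One
can expand the statistic to second order and invoke the moderate
deviation theorem \cite[Theorem 3.7.1]{DZ}. Conjugate mixtures
\cite{Chowdhury} control a regularized estimate, with a correction term
that must then be bounded. Markov's inequality with the Shtarkov sum,
used recently for logistic regression \cite{CPZ}, does not apply
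directly, as the corresponding integral is infinite for the Gaussian
family.

The ingredients we do use are well known. Quantizing parameters in steps
of $1/\sqrt{l}$ is Rissanen's idea \cite{Rissanen}. Markov's inequality
for a likelihood ratio is the no-hypercompression inequality of MDL
\cite{Grunwald}. Localizing an estimate by concavity is standard, see
Hjort and Pollard \cite{HjortPollard}. Our contribution is the short
argument that combines them, not the tail estimate itself. What makes it
short is that we never ask how likely the estimate is to leave the cube.
An estimate that is stopped at the boundary has already saved enough
codelength.

\section{Atypicality}

We recall the setting of \cite{SH}. The data is
$\bx^{l}=(\bx_{1},\ldots,\bx_{l})$ with $\bx_{n}\in\mathbb{R}^{M}$ and
$M$ fixed. In every model the samples are iid with nonsingular
covariance, and codelengths are in nats. The typical model has pdf $f$
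and codelength $-\ln f(\bx^{l})$. The atypical model has pdfs
$f(\cdot|\bth)$, with $\bth$ of dimension $k$. Its coder may use the best
$\bth$, but pays an overhead of
\begin{equation}
t=\tau+\frac{k+2}{2}\ln l\label{t.eq}
\end{equation}
for describing the parameter and the endpoints of the sequence. Here
$\tau$ is a constant.

\begin{defn}[\cite{HSW,SH}]
The sequence $\bx^{l}$ is \emph{atypical} when the saving in codelength
covers the overhead,
\begin{equation}
\sup_{\bth}\ln\frac{f(\bx^{l}|\bth)}{f(\bx^{l})}\geq t.\label{crit.eq}
\end{equation}
If it was drawn from $f$, it is then called \emph{intrinsically
atypical}. We write $P_{A}(l)$ for the probability of (\ref{crit.eq})
under $f$.
\end{defn}

The supremum need not be attained. It is lower semicontinuous in
$\bx^{l}$ and therefore measurable. Nothing below changes if the
inequality in (\ref{crit.eq}) is made strict.

A single coder, fixed in advance, rarely saves much. Indeed, for any pdf
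$g$ the ratio $g(\bx^{l})/f(\bx^{l})$ has mean one under $f$, so Markov's
inequality gives
\begin{equation}
P\left(\ln\frac{g(\bx^{l})}{f(\bx^{l})}\geq c\right)\leq e^{-c}
\quad\text{for all }c.\label{markov.eq}
\end{equation}
This is the only probability estimate needed for the upper bound.

\section{Asymptotic MDL}

\subsection{Scalar Gaussian Case with Unknown Mean}

The whole idea can be seen when the typical model is $\mathcal{N}(0,1)$
and the atypical model is $\mathcal{N}(\mu,1)$. Put $\mu=u/\sqrt{l}$ and
$z=\sum_{n}x_{n}/\sqrt{l}$. The coder with parameter $u$ saves
\[
r(u)=uz-\frac{u^{2}}{2}
\]
nats, which is largest at $u=z$. Suppose that $r(z)\geq t>0$, and let
$N=\lceil\sqrt{2t}\rceil$. If $|z|\leq N$, the integer nearest to $z$
saves at least $t-\frac{1}{8}$. If $z>N$, we do not need to follow $z$
any further, because $r(N)\geq N^{2}/2\geq t$. The case $z<-N$ is
symmetric. Thus one of the fixed coders $u=-N,\ldots,N$ saves at least
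$t-\frac{1}{8}$, and (\ref{markov.eq}) gives
$P_{A}(l)\leq(2N+1)e^{1/8-t}$.

\subsection{Vector Gaussian Case}

The example used only that $r$ is concave, with curvature bounded above
and below on $[-N,N]$. In natural parameters this remains true when both
the mean vector and the covariance matrix are unknown.

\begin{thm}\label{main.thm}
Take $\mathcal{N}(\mathbf{s},\bSig)$ as the typical model, and any family
$\mathcal{N}(\mathbf{s}(\bth),\bSig(\bth))$ with $k$ parameters as the
atypical model. With $d=M(M+3)/2$,
\begin{equation}
P_{A}(l)=O\left((\ln l)^{d/2}\,l^{-(k+2)/2}\right).\label{main.eq}
\end{equation}
In particular,
\begin{equation}
\limsup_{l\to\infty}\frac{\ln P_{A}(l)}{\ln l}\leq-\frac{k+2}{2}.
\label{exponent.eq}
\end{equation}
\end{thm}

\begin{IEEEproof}
Let $\bT(\bx)$ be the vector of the $d$ monomials of degree one or two in
the components of $\bx$. The Gaussian pdfs on $\mathbb{R}^{M}$ are
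exactly
\[
f_{\bet}(\bx)=f(\bx)\,e^{\bet^{T}\bT(\bx)-\psi(\bet)},
\qquad\bet\in\Omega,
\]
where $\psi$ normalizes, and $\Omega$ is the set of $\bet$ for which the
quadratic part of $\ln f+\bet^{T}\bT$ is negative definite. This set is
open and convex and contains $\bzero$. Differentiating
$\psi(\bet)=\ln\int fe^{\bet^{T}\bT}$ under the integral shows that
$\nabla^{2}\psi(\bet)$ is the covariance matrix of $\bT$ under
$f_{\bet}$. It is continuous in $\bet$, and it is positive definite
because a nonconstant polynomial has positive variance. Hence there are
$\delta,a,b>0$, depending only on $f$, with
\begin{equation}
2a\bI\preceq\nabla^{2}\psi\preceq2b\bI
\quad\text{on }[-\delta,\delta]^{d}\subset\Omega.\label{hessian.eq}
\end{equation}

For $\bu\in\sqrt{l}\,\Omega$, the coder $f_{\bu/\sqrt{l}}$ saves
\[
r(\bu)=\frac{1}{\sqrt{l}}\sum_{n=1}^{l}\bu^{T}\bT(\bx_{n})
-l\,\psi\left(\frac{\bu}{\sqrt{l}}\right)
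\]
nats. Whatever the data, $r(\bzero)=0$ and $r$ is concave with Hessian
$-\nabla^{2}\psi(\bu/\sqrt{l})$. Put
\[
N=\left\lceil\sqrt{t/a}\,\right\rceil,\qquad C=[-N,N]^{d},
\]
where $l$ is so large that $t>0$ and $N\leq\delta\sqrt{l}$. By
(\ref{hessian.eq}) and Taylor's theorem, for all $\bu,\bv\in C$,
\begin{align}
a\|\bu-\bv\|^{2}&\leq r(\bv)-r(\bu)+\nabla r(\bv)^{T}(\bu-\bv)\nonumber\\
&\leq b\|\bu-\bv\|^{2}.\label{taylor.eq}
\end{align}
Now suppose that $\bx^{l}$ is atypical, so that $\sup r\geq t$.

\emph{Clipping.} Let $\bv$ maximize $r$ over $C$. We claim that
$r(\bv)\geq t$. If $\bv$ is interior to $C$, it is a global maximizer by
concavity, and the claim follows. Otherwise $\|\bv\|\geq N$. Moving from
$\bv$ towards $\bzero$ cannot increase $r$, so
$\nabla r(\bv)^{T}(\bzero-\bv)\leq0$. The lower bound in
(\ref{taylor.eq}) with $\bu=\bzero$ then gives
$r(\bv)\geq aN^{2}\geq t$.

\emph{Rounding.} Let $\bw\in C$ be an integer point nearest to $\bv$. Any
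coordinate of $\bv$ that is changed by rounding lies strictly between
$-N$ and $N$, so the corresponding partial derivative of $r$ vanishes at
$\bv$. Therefore $\nabla r(\bv)^{T}(\bw-\bv)=0$. Since
$\|\bw-\bv\|^{2}\leq d/4$, the upper bound in (\ref{taylor.eq}) gives
$r(\bw)\geq t-bd/4$.

The cube $C$ does not depend on the data and has $(2N+1)^{d}$ integer
points. Applying (\ref{markov.eq}) to each of them,
\begin{equation}
P_{A}(l)\leq P(\sup r\geq t)\leq(2N+1)^{d}\,e^{bd/4}\,e^{-t}.
\label{final.eq}
\end{equation}
By (\ref{t.eq}), $N=O(\sqrt{\ln l})$ and
$e^{-t}=e^{-\tau}l^{-(k+2)/2}$, which proves (\ref{main.eq}).
\end{IEEEproof}

The atypical model enters (\ref{final.eq}) only through its overhead.
The bound for several models, \cite[Corollary 3]{SH}, therefore needs no
further work.

\begin{cor}
Let a sequence be flagged when it satisfies (\ref{crit.eq}) for some
member of a collection, finite or infinite, of Gaussian models with
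$k\geq1$ and a common $\tau$. Then
$P_{A}(l)=O((\ln l)^{d/2}\,l^{-3/2})$.
\end{cor}

\begin{IEEEproof}
A flagged sequence has $\sup r\geq\tau+\frac{3}{2}\ln l$. Use
(\ref{final.eq}) with this value of $t$.
\end{IEEEproof}

This explains why a wider search costs so little. A grid of spacing
$1/\sqrt{l}$ on a fixed parameter region has on the order of $l^{d/2}$
points, and a union bound over these would ruin the exponent. But to
decide whether a saving of order $\ln l$ is possible, up to a constant
number of nats, it is enough to try the $O((\ln l)^{d/2})$ grid points
closest to the typical model.

\subsection{Direction and Tightness of the Bound}

Inequality (\ref{exponent.eq}) is what the Chernoff argument in
\cite{SH} yields, and it is the form used there to limit false alarms.
The formula displayed in \cite[Theorem 2]{SH}, however, is
\begin{equation}
\limsup_{l\to\infty}\frac{\ln P_{A}(l)}{-\frac{k+2}{2}\ln l}\leq1.
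\label{printed.eq}
\end{equation}
As the denominator is negative, this is a \emph{lower} bound on
$P_{A}(l)$. Written in terms of the same ratio, (\ref{exponent.eq}) says
that the $\liminf$ is at least $1$.

Read literally, (\ref{printed.eq}) is false without a further assumption.
Take $M=2$, the typical model $\mathcal{N}(\bzero,\bI)$, and the atypical
model $\mathcal{N}(\bmu,\bI)$ with $\bmu=(1,\theta)^{T}$. The saving is
$l(\bmu^{T}\bar{\bx}-\|\bmu\|^{2}/2)$, where $\bar{\bx}$ is the sample
mean, and it can be positive only if $\|\bar{\bx}\|>\frac{1}{2}$. Since
$l\|\bar{\bx}\|^{2}\sim\chi_{2}^{2}$, we get $P_{A}(l)\leq e^{-l/8}$ for
large $l$, and the ratio in (\ref{printed.eq}) tends to infinity.

In this example the atypical model stays away from the typical one. In
the usual nested situation, (\ref{printed.eq}) holds as well.

\begin{prop}\label{tight.thm}
In Theorem \ref{main.thm}, assume that the atypical model contains a
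nonconstant path of Gaussian distributions, with continuously varying
mean and covariance, that starts at the typical model. Then
\[
\lim_{l\to\infty}\frac{\ln P_{A}(l)}{-\frac{k+2}{2}\ln l}=1.
\]
\end{prop}

The proof is the usual change of measure from large deviation theory
\cite{DZ}, and is written out in the Appendix.

\section{Conclusion}

The probability of intrinsic atypicality can be bounded without knowing
the distribution of any estimator. The lower bound on curvature lets us
clip the parameter, and the upper bound lets us round it. What remains
is a short list of fixed coders, each of which obeys Markov's inequality.
The price is a power of $\ln l$ that is not the best possible.

Gaussianity served only to provide the natural parameters and
(\ref{hessian.eq}). The same proof therefore works in any minimal
exponential family, discrete or continuous, in which the typical model is
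an interior point. This includes the iid binary model of \cite{HSW}, so
one argument accounts for the common exponent in the discrete and
real-valued theories.

\begin{thebibliography}{13}

\bibitem{HSW}
A.~H{\o}st-Madsen, E.~Sabeti, and C.~Walton, ``Data discovery and anomaly
detection using atypicality: Theory,'' arXiv:1709.03189, 2017.

\bibitem{SH}
E.~Sabeti and A.~H{\o}st-Madsen, ``Data discovery and anomaly detection
using atypicality: Signal processing methods,'' arXiv:1709.03191, 2017.

\bibitem{Muirhead}
R.~J. Muirhead, \emph{Aspects of Multivariate Statistical Theory}. Wiley,
1982.

\bibitem{EfronTruax}
B.~Efron and D.~Truax, ``Large deviations theory in exponential
families,'' \emph{Ann. Math. Statist.}, vol.~39, no.~5, pp. 1402--1424,
1968.

\bibitem{Kallenberg}
W.~C.~M. Kallenberg, \emph{Asymptotic Optimality of Likelihood Ratio
Tests in Exponential Families}, Mathematical Centre Tracts 77. Amsterdam:
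Mathematisch Centrum, 1978.

\bibitem{Kourouklis}
S.~Kourouklis, ``A large deviation result for the likelihood ratio
statistic in exponential families,'' \emph{Ann. Statist.}, vol.~12,
no.~4, pp. 1510--1521, 1984.

\bibitem{Maillard}
O.-A. Maillard, ``Boundary crossing probabilities for general exponential
families,'' arXiv:1705.08814, 2017.

\bibitem{DZ}
A.~Dembo and O.~Zeitouni, \emph{Large Deviations Techniques and
Applications}, 2nd~ed. Springer, 1998.

\bibitem{Chowdhury}
S.~R. Chowdhury, P.~Saux, O.-A. Maillard, and A.~Gopalan, ``Bregman
deviations of generic exponential families,'' in \emph{Proc. Conf.
Learning Theory (COLT)}, 2023, arXiv:2201.07306.

\bibitem{CPZ}
H.~Chardon, R.~Pathak, and N.~Zhivotovskiy, ``Beyond modern asymptotics
for log-likelihood ratios in logistic regression,'' arXiv:2608.02507,
2026.

\bibitem{Rissanen}
J.~Rissanen, ``A universal prior for integers and estimation by minimum
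description length,'' \emph{Ann. Statist.}, vol.~11, no.~2, pp. 416--431,
1983.

\bibitem{Grunwald}
P.~D. Gr\"unwald, \emph{The Minimum Description Length Principle}. MIT
Press, 2007.

\bibitem{HjortPollard}
N.~L. Hjort and D.~Pollard, ``Asymptotics for minimisers of convex
processes,'' 1993, arXiv:1107.3806.

\end{thebibliography}

\appendix[Proof of Proposition \ref{tight.thm}]

We keep the notation from the proof of Theorem \ref{main.thm}. The
natural parameter depends continuously on the mean and covariance, so
some initial piece of the path lies in $[-\delta,\delta]^{d}$ and joins
$\bzero$ to a point $\bet_{1}\neq\bzero$. For $\bet$ on this piece, let
$Q$ be the law of $l$ iid samples from $f_{\bet}$, and let
$R=r(\sqrt{l}\,\bet)$ be the saving of that coder. Under $f_{\bet}$ the
mean of $\bT$ is $\nabla\psi(\bet)$. Expanding $\psi(\bzero)=0$ about
$\bet$ and using (\ref{hessian.eq}), we find
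\begin{align*}
E_{Q}[R]&=l\left(\bet^{T}\nabla\psi(\bet)-\psi(\bet)\right)
\geq al\|\bet\|^{2},\\
\mathrm{var}_{Q}[R]&=l\,\bet^{T}\nabla^{2}\psi(\bet)\bet
\leq2bl\|\bet\|^{2}\leq\frac{2b}{a}E_{Q}[R].
\end{align*}
Along the piece, $E_{Q}[R]$ moves continuously from $0$ to at least
$al\|\bet_{1}\|^{2}$. As $t=O(\ln l)$, for large $l$ we can choose $\bet$
with $E_{Q}[R]=t+t^{2/3}$. By Chebyshev's inequality the event
\[
B=\{t<R<t+2t^{2/3}\}
\]
then has $Q(B)=1-O(t^{-1/3})$, which is eventually at least
$\frac{1}{2}$. Every sequence in $B$ is atypical, since $f_{\bet}$
belongs to the atypical model. Hence
\[
P_{A}(l)\geq P(B)=E_{Q}\left[e^{-R}1_{B}\right]
\geq\tfrac{1}{2}e^{-t-2t^{2/3}}.
\]
The right-hand side is $l^{-(k+2)/2-o(1)}$, which proves
(\ref{printed.eq}). Together with (\ref{exponent.eq}) this gives the
limit. \hfill$\blacksquare$

\end{document}
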